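# Ordered hypercube estimators: Condition number, risk adaptation, and sharp rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model; Estimated risk; Monotone shrinkage; Condition number; Metric entropy; Minimax rate

## Abstract

Beran (2014) justified minimizing estimated risk over hypercube estimators with a fixed number of free eigenvalues, and conjectured that any number is allowed if the eigenvalues are ordered. This paper settles the conjecture. Suppose that the design $X$ has rank $p$, that $X'X$ has condition number at most $\kappa$, that the squared norm of the mean is $O(p)$, and that the errors are i.i.d. with a finite, consistently estimated variance. Then the conjecture holds uniformly over such designs if and only if $\log\kappa=o(p)$. For Gaussian errors with known variance, and $\kappa$ above an absolute constant, the worst-case uniform error of the estimated risk has exact order $(H/p)^{1/2}$. Here $H=\min\{\kappa^{1/4},\nu\ell/\log\ell\}$, $\nu=\min\{p,1+\log\kappa\}$ and $\ell=3+\log(p/\nu)$. No other risk estimator improves this order, and no rule for selecting from a closed subclass has smaller worst-case order of excess risk. The results extend to eigenvalues ordered within several chains.

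## 1. Introduction

The data in this paper follow the linear model

$$y=X\beta+e. \tag{1.1}$$

The $n\times p$ matrix $X$ has rank $p$. The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. The object to be estimated is $\eta=X\beta$.

Let $P_1,\dots,P_s$ be nonzero, mutually orthogonal projections that sum to $I_p$. For $d\in[0,1]^s$, put $V=\sum_k d_kP_k$. The *hypercube estimator* of Beran (2014) is

$$\hat\eta(d)=XV(VX'XV+I_p-V^2)^{-1}VX'y. \tag{1.2}$$

His main results on adaptation, Theorems 3 and 4, state that loss, risk and estimated risk merge uniformly in $d$ as $p\to\infty$. Minimizing estimated risk over a closed set therefore attains the oracle risk asymptotically. The results assume finite fourth moments, bounded $p^{-1}|\eta|^2$, an $L_1$-consistent variance estimator, and *fixed* $s$. In the remarks after his Theorem 4, Beran conjectured that the last restriction can be replaced by $d_1\ge\dots\ge d_s$.

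The findings below determine when this is so, and at what rate.

- *Ordered classes.* Divide $\{1,\dots,s\}$ into $q$ ordered lists, called *chains*, where $1\le q\le p$ and empty chains are allowed. Let
$$\mathcal M=\{d\in[0,1]^s: d\text{ is nonincreasing along each chain}\}. \tag{1.3}$$
The conjecture concerns $q=1$. Chains of length one give the whole hypercube. Any $s\le p$ is permitted.

- *Effective dimension.* Suppose that the condition number $\kappa(X'X)=\lambda_{\max}(X'X)/\lambda_{\min}(X'X)$ is at most $\kappa$. Put
$$\nu=\min\{p,\;q(1+\log\kappa)\},\qquad \ell=3+\log(p/\nu),$$
$$H=\min\left\{q\kappa^{\gamma},\ \frac{\nu\ell}{\log\ell}\right\},\qquad \gamma=\begin{cases}1/4&\text{if }q=1\\ 1/2&\text{if }q\ge2.\end{cases} \tag{1.4}$$
Neither $s$ nor $n$ enters. Because $\max\{1,\nu/4\}\le H\le\nu\ell\le 3p$, the ratio $H/p$ tends to zero exactly when $\nu/p$ does.

- *Adaptation over ordered classes.* For Gaussian errors, known variance and bounded $p^{-1}|\eta|^2$, the loss and the estimated risk are within $O\{(H/p)^{1/2}\}$ of the risk, in expected supremum norm over $\mathcal M$. The same bound holds for the excess risk of the adaptive estimator. A possibly slower bound needs only a finite error variance (Theorem 2).

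- *Sharpness.* In the Gaussian setting, for large $p$ and $\kappa$ above an absolute constant, the order $(H/p)^{1/2}$ cannot be improved in the worst case. This holds for every estimator of the risk function, and for every rule that selects $d$ from a given closed subset of $\mathcal M$ (Theorem 3). Both exponents in (1.4), and the iterated logarithm, are thus intrinsic.

- *Resolution of the conjecture.* Under the other assumptions of Beran's theorems, their conclusions hold for all ordered classes with $q$ chains and all designs with $\kappa(X'X)\le\kappa$ if and only if $q(1+\log\kappa)=o(p)$. Otherwise adaptation over $\mathcal M$ already fails in a one-way layout (Theorem 4).

- *Earlier work.* Beran and Dümbgen (1998) proved uniform convergence at rate $p^{-1/2}$ for monotone shrinkage, which is the case $q=\kappa=1$. Beran (2004), Beran and Dümbgen (2010), and Xie et al. (2012) treated other order-restricted shrinkers that are diagonal in one basis. Kneip (1994) and Bellec and Yang (2019) obtained oracle inequalities, with no condition on design or signal, for commuting, totally ordered smoothers and finite unions of such families. The smoothers indexed by $\mathcal M$ are in general neither commuting nor totally ordered. Bounds that count tuning parameters, such as Beran (2007) or, for tuning across independent problem instances, Nguyen and Nguyen (2026), do not exploit an order restriction when $s=p$.

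- *Sources of the method.* The proofs show that a penalized least squares fit can carry out a binary search on its own penalty, to a depth limited by the condition number. This viewpoint is borrowed from quantum query complexity. Identity (2.7) is analogous to the dual adversary constraint of Lee et al. (2011). Lemma 2 was suggested by the ordered-search lower bound of Høyer et al. (2002). The design in Section 5.1 adapts span programs for connectivity and decision trees (Belovs and Reichardt, 2012; Beigi and Taghavi, 2020). No result from that literature is assumed.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $C$ is an absolute constant whose value may change.

## 2. Ordered hypercube fits and their differences

This section bounds the distance between two fits in terms of their penalties.

### 2.1. Canonical form

Put $N=X'X$, $U=XN^{-1/2}$, $z=U'y$ and $\xi=U'\eta$. Then $U'U=I_p$, $|\xi|=|\eta|$, and

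$$\hat\eta(d)=US(d)z,\qquad S(d)=N^{1/2}V(VNV+I_p-V^2)^{-1}VN^{1/2}. \tag{2.1}$$

The symmetric matrix $S(d)$ is continuous in $d$ and has eigenvalues in $[0,1]$ (Beran, 2014, Sections 3.3 and 4.1).

Splitting each $P_k$ into rank-one projections, listed consecutively in its chain, only enlarges the class of fits. After a rotation, upper bounds may therefore be proved with $s=p$ and $V=\operatorname{diag}(d)$. For $d\in(0,1)^p$,

$$S=N^{1/2}(N+\Lambda)^{-1}N^{1/2},\qquad \Lambda=\operatorname{diag}(\lambda),\qquad \lambda_i=d_i^{-2}-1. \tag{2.2}$$

Here $\lambda$ ranges over the positive vectors that are nondecreasing along each chain. Multiplying $N$ and $\Lambda$ by the same positive number does not change $S$. Sections 2 and 3 accordingly assume that $I_p\le N\le\kappa I_p$.

### 2.2. Comparison of two fits

Fix $x\in R^p$ with $|x|\le1$. For a positive penalty vector $\lambda$, define

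$$b=(N+\Lambda)^{-1}N^{1/2}x,\qquad w=\Lambda^{1/2}b,$$

$$\Phi=(Sx,w)\in R^{2p},\qquad \Psi_i=\{(1+2\lambda_i+\lambda_i^2/\kappa)/2\}^{1/2}|b_i|. \tag{2.3}$$

Bars mark the corresponding quantities for a second penalty $\bar\lambda$.

**Lemma 1.** (i) *$|\Phi|\le1$, $|\Psi|\le1$, and $|\Psi-\bar\Psi|\le|\Phi-\bar\Phi|$.*

(ii) *For each integer $k\ge1$, there are a partition of $(0,\infty)$ into at most $k$ intervals, called bands, and a function $\theta:(0,\infty)\to[0,1]$, increasing on each band, with the following property. If $\lambda_i$ and $\bar\lambda_i$ share a band for every $i$, then, with $\Delta_i=|\theta(\lambda_i)-\theta(\bar\lambda_i)|$,*

$$|\Phi-\bar\Phi|^2\le\pi^2\kappa^{1/(2k)}\sum_i\Delta_i^2\,\Psi_i\bar\Psi_i. \tag{2.4}$$

(iii) *Let $q=1$. There is an increasing $\theta:(0,\infty)\to[0,1]$ such that, for all nondecreasing $\lambda$ and $\bar\lambda$, with $\Delta_i$ defined in the same way,*

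$$|\Phi-\bar\Phi|^2\le\big||\Phi|^2-|\bar\Phi|^2\big|+C\sum_i(\kappa^{1/4}\Delta_i^2+\kappa^{1/8}\Delta_i)\Psi_i\bar\Psi_i. \tag{2.5}$$

**Proof.** (i) By definition, $Sx=N^{1/2}b$ and $\Lambda b=N^{1/2}(x-Sx)$. Hence $(Sx)'(x-Sx)=|w|^2$ and

$$|x|^2=|Sx|^2+2|w|^2+|x-Sx|^2\ge|b|^2+2|w|^2+|\Lambda b|^2/\kappa.$$

This gives the first two bounds. Likewise, $|b-\bar b|$ and $\kappa^{-1/2}|\Lambda b-\bar\Lambda\bar b|$ are both at most $|Sx-\bar Sx|$. Because $\Psi_i$ is the length of $2^{-1/2}(b_i,\sqrt2\,w_i,\kappa^{-1/2}\lambda_ib_i)$, the triangle inequality gives the third bound.

(ii) Since $|\Phi|^2=b'(N+\Lambda)b=b'N^{1/2}x=b'(N+\bar\Lambda)\bar b$,

$$|\Phi|^2-\Phi'\bar\Phi=\sum_i\{\bar\lambda_i-(\lambda_i\bar\lambda_i)^{1/2}\}b_i\bar b_i. \tag{2.6}$$

Adding the same equation with the penalties interchanged yields

$$|\Phi-\bar\Phi|^2=\sum_i(\lambda_i^{1/2}-\bar\lambda_i^{1/2})^2b_i\bar b_i. \tag{2.7}$$

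Let $\rho=\kappa^{1/k}$. Band $j$ is $[\rho^{j-1},\rho^j)$, except that band 1 is extended down to $0$ and band $k$ up to $\infty$. For $\lambda_i$ in band $j$, put

$$c=\rho^{j-1/2},\qquad \varphi_i=\arctan\sqrt{\lambda_i/c},\qquad v_i=c^{-1/2}(c+\lambda_i)b_i.$$

In every band, $c\le\rho^{1/2}(1+\lambda_i)$ and $\lambda_i^2/c\le\rho^{1/2}(\lambda_i+\lambda_i^2/\kappa)$. Consequently,

$$|v_i|\le2\rho^{1/4}\Psi_i,\qquad b_i=c^{-1/2}v_i\cos^2\varphi_i,\qquad w_i=v_i\sin\varphi_i\cos\varphi_i. \tag{2.8}$$

The $i$th term of (2.7) equals $\sin^2(\varphi_i-\bar\varphi_i)v_i\bar v_i$. Thus (2.4) holds with $\theta(\lambda_i)=2\varphi_i/\pi$.

(iii) Use the bands and angles for $k=2$, and set $\theta(\lambda_i)=\{\varphi_i+\pi I(\lambda_i\ge\kappa^{1/2})\}/(2\pi)$. The sets $\{i:\lambda_i\ge\kappa^{1/2}\}$ and $\{i:\bar\lambda_i\ge\kappa^{1/2}\}$ are terminal pieces of one chain, so they are nested. By symmetry, assume that the first contains the second. Write

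$$|\Phi-\bar\Phi|^2=|\bar\Phi|^2-|\Phi|^2+2(|\Phi|^2-\Phi'\bar\Phi)$$

and examine the terms of (2.6), noting that $|w_i|\le\Psi_i$.

If $\lambda_i$ and $\bar\lambda_i$ lie in different bands, then $\bar\lambda_i<\lambda_i$ and $\Delta_i\ge1/4$. The $i$th term has absolute value at most $|w_i\bar w_i|\le4\Delta_i\Psi_i\bar\Psi_i$.

If they share a band, the $i$th term equals $\sin\bar\varphi_i\cos\varphi_i\sin(\bar\varphi_i-\varphi_i)v_i\bar v_i$. Because $\sin\bar\varphi_i\le|\bar\varphi_i-\varphi_i|+\sin\varphi_i$, its absolute value is at most

$$(\bar\varphi_i-\varphi_i)^2|v_i\bar v_i|+|\bar\varphi_i-\varphi_i|\,|w_i\bar v_i|.$$

Now apply (2.8) with $\rho=\kappa^{1/2}$. □

## 3. Condition number and metric entropy

The weights $\Psi_i\bar\Psi_i$ in Lemma 1 depend on the pair being compared. Entropy bounds for monotone functions under a fixed measure therefore do not apply. This section replaces them with an adaptive search.

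### 3.1. A packing bound by repeated bisection

The martingale form of the classical Carleson embedding inequality will be needed. On a finite filtration, let $M_j$ be a martingale with last term $M$. Let $a_j\ge0$ be adapted, with $\mathrm E[\sum_{j\ge k}a_j\mid\mathcal F_k]\le A$ for all $k$. Then

$$\mathrm E\sum_ja_jM_j^2\le4A\,\mathrm EM^2. \tag{3.1}$$

Indeed, replace $M_j^2$ by $\max_{k\le j}M_k^2$ and write this maximum as the sum of its nonnegative increments. Interchanging the sums and conditioning gives the bound $A\,\mathrm E\max_jM_j^2$. Doob's inequality then gives (3.1).

**Lemma 2.** *Let $\{1,\dots,p\}$ be divided into at most $m$ chains. To each element $t$ of a finite set $T$, attach a Euclidean vector $\Phi(t)$ and a vector $\Psi(t)\in[0,\infty)^p$, both of norm at most one, and a vector $\theta(t)\in[0,1]^p$ that is nondecreasing along each chain. Let $W\ge1$, $Z\ge0$ and $0<\epsilon\le1$. Suppose that, for all $t\ne\bar t$, with $\Delta_i=|\theta_i(t)-\theta_i(\bar t)|$,*

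$$|\Psi-\bar\Psi|\le|\Phi-\bar\Phi|,\qquad \epsilon^2\le|\Phi-\bar\Phi|^2\le\sum_i(W\Delta_i^2+Z\Delta_i)\Psi_i\bar\Psi_i. \tag{3.2}$$

*Then*

$$\log\#T\le Cm\,(W\epsilon^{-8/7}+Z^{8/7}\epsilon^{-16/7}). \tag{3.3}$$

**Proof.** Give $T$ the uniform distribution.

*Step 1: partitions.* For a chain and a level $\tau$, let $J(t)$ be the number of coordinates $i$ in that chain with $\theta_i(t)\le\tau$. To *query* this chain and level on a cell is to split the cell according to whether $J$ is below, equal to, or above an integer median of $J$ on the cell.

Let $G_r=\{0,7^{-r},2\cdot7^{-r},\dots,1-7^{-r}\}$ for $r\ge0$. These grids are nested. Let $\mathcal F_0$ be the trivial partition. At step $j\ge1$, let $8^r$ be the largest power of 8 that divides $j$. Form $\mathcal F_j$ by querying every chain at every level in $G_r$, simultaneously, on each cell of $\mathcal F_{j-1}$. The first $k$ steps involve at most $m\sum_r7^rk/8^r=8mk$ queries. Thus

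$$\mathcal F_k\text{ has at most }3^{8mk}\text{ cells}. \tag{3.4}$$

Write $\mathrm E_k$ for conditional expectation given $\mathcal F_k$.

*Step 2: oscillations.* Let $o_{j,i}$ be the difference between the largest and smallest values of $\theta_i$ on the current cell of $\mathcal F_j$. The claim is that

$$\mathrm E_k\,o_{k+j,i}^2\le C(1+j)^{-7/4},\qquad \mathrm E_k\,o_{k+j,i}\le C(1+j)^{-7/8}\qquad(j,k\ge0). \tag{3.5}$$

Say that a cell *decides* $(i,\tau)$ if $I(\theta_i\le\tau)$ is constant on it. Subcells inherit this property. If $i$ has position $h$ in its chain, then $\theta_i\le\tau$ exactly when $J\ge h$. Let $\mu$ be the median used in a query of that chain at level $\tau$. If $\mu\ge h$, all new cells within $\{J\ge\mu\}$ decide $(i,\tau)$. If $\mu<h$, all those within $\{J\le\mu\}$ do. Each such query therefore decides $(i,\tau)$ with conditional probability at least $1/2$.

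Every level in $G_r$ is queried at least $\lfloor j/8^r\rfloor$ times in any $j$ consecutive steps. Once all these levels are decided at $i$, the oscillation is at most $7^{-r}$. Hence

$$\mathrm E_k\,o_{k+j,i}^2\le49^{-r}+7^r2^{-\lfloor j/8^r\rfloor}.$$

For $j\ge1$, take the largest $r$ with $7^r\le j^{7/8}$. Then $8^r\le j^{0.94}$, and the first bound in (3.5) follows. The case $j=0$ is trivial. The second bound follows by Jensen's inequality.

*Step 3: a recursion.* Given $\mathcal F_j$, draw $t$ and $\bar t$ independently from the current cell, and set

$$D_j=\mathrm E|\Phi(t)-\Phi(\bar t)|^2=2\,\mathrm E|\Phi-\mathrm E_j\Phi|^2.$$

The sequence $D_j$ is nonincreasing and at most 2. By (3.2),

$$D_j\le\sum_i\mathrm E[(Wo_{j,i}^2+Zo_{j,i})(\mathrm E_j\Psi_i)^2]. \tag{3.6}$$

Sum (3.6) over $2k<j\le3k$. In the terms containing $W$, use

$$(\mathrm E_j\Psi_i)^2\le2(\mathrm E_k\Psi_i)^2+2(\mathrm E_j\Psi_i-\mathrm E_k\Psi_i)^2.$$

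By (3.5) and $|\Psi|\le1$, the first part contributes at most $CWk^{-3/4}$. For the second part, (3.1) applies to $a_j=o_{j,i}^2$, $k\le j\le 3k$, with $A=C$. By the first inequality in (3.2), the contribution is at most $CW\,\mathrm E|\Psi-\mathrm E_k\Psi|^2\le CWD_k$.

In the terms containing $Z$, apply (3.1) to $M_j=\mathrm E_j\Psi_i$ and $a_j=o_{j,i}$, $j\le3k$, with $A=Ck^{1/8}$. They contribute at most $CZk^{1/8}$. Dividing by $k$ gives, for an absolute $C_1\ge1$,

$$D_{3k}\le C_1(Wk^{-7/4}+Zk^{-7/8}+WD_k/k). \tag{3.7}$$

Let $k_0=\lceil18C_1W\rceil$ and $B_k=(k_0/k)^{7/4}+Zk^{-7/8}$. Then $D_k\le18C_1B_k$ for $k=k_0,3k_0,9k_0,\dots$. This is clear at $k_0$, and the induction step is

$$D_{3k}\le C_1B_k+D_k/18\le2C_1B_k\le18C_1B_{3k}.$$

Thus $D_k\le\epsilon^2/2$ for some $k\le C(W\epsilon^{-8/7}+Z^{8/7}\epsilon^{-16/7})$.

*Step 4: counting.* The probability that $t=\bar t$ is the number of cells divided by $\#T$. By (3.2) and (3.4), $D_k\ge\epsilon^2(1-3^{8mk}/\#T)$. For the $k$ just found, this forces $\#T\le2\cdot3^{8mk}$. □

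### 3.2. Entropy of ordered hypercube fits

Let $K(\epsilon)$ be the largest number of points of $\{S(d)x:d\in\mathcal M\}$ whose mutual distances exceed $\epsilon$, maximized over $|x|\le1$.

**Theorem 1.** *If $\mathcal M$ has $q$ chains and $\kappa(X'X)\le\kappa$, then*

$$\mathcal J:=\int_0^1\{\log K(\epsilon)\}^{1/2}\,d\epsilon\le CH^{1/2}. \tag{3.8}$$

**Proof.** Fix $x$. By continuity, it suffices to bound the size of a set $T$ of finite positive penalty vectors whose fits are more than $\epsilon$ apart. The corresponding vectors $\Phi$ are then also more than $\epsilon$ apart.

Take $k\ge1$, and classify the members of $T$ by the band of each coordinate. A chain of length $p_j$ admits at most $\binom{p_j+k-1}{k-1}$ patterns. The product of these numbers is at most $\binom{p+q(k-1)}{q(k-1)}$. Within one class, each chain breaks into at most $k$ subchains, along which $\theta(\lambda_i)$ is nondecreasing. Lemma 1(i)–(ii) and Lemma 2, with $m=qk$ and $Z=0$, give

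$$\log K(\epsilon)\le\log\binom{p+q(k-1)}{q(k-1)}+Cqk\,\kappa^{1/(2k)}\epsilon^{-8/7}. \tag{3.9}$$

The choice $k=1$ shows that $\mathcal J^2\le Cq\kappa^{1/2}$.

The next claim is that $\mathcal J^2\le C\nu\ell/\log\ell$. If $\nu=p$, this follows from the volume bound $K(\epsilon)\le(3/\epsilon)^p$. Suppose that $\nu=q(1+\log\kappa)$. If $1+\log\kappa\le\log\ell$, the claim follows from $q\kappa^{1/2}\le\nu\ell^{1/2}$. Otherwise take $k=\lceil(1+\log\kappa)/\log\ell\rceil$. Then

$$\nu/\log\ell\le qk\le2\nu/\log\ell,\qquad \kappa^{1/(2k)}\le\ell^{1/2}.$$

The first term in (3.9) is at most $qk[1+\log\{1+p/(qk)\}]\le Cqk\ell$. The claim follows again.

It remains to show that $\mathcal J^2\le CW$ when $q=1$, where $W=\kappa^{1/4}$. Divide $T$ into $\lceil2\epsilon^{-2}\rceil$ groups, on each of which $|\Phi|^2$ varies by at most $\epsilon^2/2$. For distinct members of a group, the first term on the right of (2.5) is at most half of the left side and can be absorbed. Lemma 2 now yields

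$$\log K(\epsilon)\le C(W\epsilon^{-8/7}+W^{4/7}\epsilon^{-16/7}).$$

Use this bound above $\epsilon_0=W^{-7/6}$. Below $\epsilon_0$, use (3.9) with $k=1$, which reads $\log K(\epsilon)\le CW^2\epsilon^{-8/7}$. The result is

$$\mathcal J\le C(W\epsilon_0^{3/7}+W^{1/2}+W^{2/7}\epsilon_0^{-1/7})=C(2W^{1/2}+W^{19/42})\le 3CW^{1/2}.\qquad\square$$

## 4. Risk adaptation over ordered classes

The normalized loss, risk and estimated risk of $\hat\eta(d)$, in the canonical forms of Beran (2014, Section 4.1), are

$$\begin{aligned}
L(d)&=p^{-1}|S(d)z-\xi|^2,\\
R(d)&=p^{-1}[\sigma^2\operatorname{tr}S^2(d)+|\xi-S(d)\xi|^2],\\
\hat R(d)&=p^{-1}[|z-S(d)z|^2+\{2\operatorname{tr}S(d)-p\}\hat\sigma^2].
\end{aligned} \tag{4.1}$$

The last is the criterion of Mallows (1973), and $\hat\sigma^2$ is any estimator of $\sigma^2$. The error distribution enters through

$$\omega(u)=\inf_{\tau>0}\{\tau u+r(\tau)\},\qquad r^2(\tau)=\sigma^{-2}\mathrm E[e_1^2I(|e_1|>\tau\sigma)]. \tag{4.2}$$

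A finite variance ensures that $\omega(u)\to0$ as $u\to0$. A finite fourth moment gives $\omega(u)=O(u^{1/2})$, and bounded errors give $\omega(u)=O(u)$.

**Theorem 2.** *Assume model (1.1), with $\kappa(X'X)\le\kappa$ and $p^{-1}|\eta|^2\le a$. Let $\mathcal M$ have $q$ chains, and put*

$$\Omega=(\sigma^2+\sigma a^{1/2})\,\omega\big(\sqrt{H/p}\big)+\mathrm E|\hat\sigma^2-\sigma^2|.$$

*Then*

$$\mathrm E\sup_{d\in\mathcal M}|L(d)-R(d)|+\mathrm E\sup_{d\in\mathcal M}|\hat R(d)-R(d)|\le C\Omega. \tag{4.3}$$

*If $\mathcal D\subset\mathcal M$ is nonempty and closed, and $\hat d$ is a measurable minimizer of $\hat R$ over $\mathcal D$, then*

$$\mathrm E\big|L(\hat d)-\min_{\mathcal D}R\big|+\mathrm E\big|\hat R(\hat d)-\min_{\mathcal D}R\big|\le C\Omega. \tag{4.4}$$

*For Gaussian errors, both bounds hold with $\omega(u)$ replaced by $u$.*

**Proof.** Replacing $\hat\sigma^2$ by $\sigma^2$ changes $\hat R(d)$ by at most $|\hat\sigma^2-\sigma^2|$. After this replacement and a rescaling, assume that $\hat\sigma=\sigma=1$. With $\zeta=U'e$ and $S=S(d)$,

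$$\begin{aligned}
p(L-R)&=\zeta'S^2\zeta-\operatorname{tr}S^2-2\zeta'S(I_p-S)\xi,\\
p(\hat R-R)&=\zeta'(I_p-S)^2\zeta-\operatorname{tr}(I_p-S)^2+2\zeta'(I_p-S)^2\xi.
\end{aligned} \tag{4.5}$$

Let $B=B(d)$ be any one of $S^2$, $S(I_p-S)$ and $(I_p-S)^2$.

*Linear terms.* For $|x|\le1$, the set $\{B(d)x\}$ is covered by $K^2(\epsilon)$ balls of radius $2\epsilon$. To see this, take a maximal $\epsilon$-separated set for the first factor applied to $x$. For each of its points, take another such set for the second factor applied to that point. Both factors are contractions, so the two errors add.

Call $g$ $\tau$-sub-Gaussian if $\mathrm E\exp(u'g)\le\exp(\tau^2|u|^2/2)$ for all $u$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds $\mathrm E\sup|g'u|$, for $u$ in a subset of the unit ball, by $C\tau$ times one plus the integral of the square root of its metric entropy. Theorem 1 and $H\ge1$ therefore give, for every $x\in R^p$,

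$$\mathrm E\sup_d|g'B(d)x|\le C\tau H^{1/2}|x|. \tag{4.6}$$

Let $f_i$ be $e_iI(|e_i|\le\tau)$ minus its mean, and let $g=U'f$. By Hoeffding's lemma, $g$ is $\tau$-sub-Gaussian. Moreover, $\mathrm E|\zeta|^2=p$, $\mathrm E|g|^2\le p$ and $\mathrm E|\zeta-g|^2\le pr^2(\tau)$. Hence

$$\mathrm E\sup_d|\zeta'B\xi|\le(ap)^{1/2}\{C\tau H^{1/2}+p^{1/2}r(\tau)\}. \tag{4.7}$$

*Quadratic terms.* First,

$$\mathrm E\sup_d|\zeta'B\zeta-g'Bg|\le\mathrm E[|\zeta-g|\,|\zeta+g|]\le2p\,r(\tau).$$

Next, let $\bar f$ be an independent copy of $f$, and let $\bar g=U'\bar f$. By Jensen's inequality and the symmetry of $B$,

$$\mathrm E\sup_d|g'Bg-\mathrm Eg'Bg|\le\mathrm E\sup_d|(g-\bar g)'B(g+\bar g)|.$$

Given $f+\bar f$, the coordinates of $f-\bar f$ are independent, symmetric, and bounded by $2\tau$. So (4.6) applies conditionally, and the right side is at most $C\tau(Hp)^{1/2}$. It follows that

$$\mathrm E\sup_d|\zeta'B\zeta-\operatorname{tr}B|\le C\tau(Hp)^{1/2}+4p\,r(\tau). \tag{4.8}$$

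Substituting (4.7) and (4.8) in (4.5), and optimizing over $\tau$, proves (4.3). For Gaussian errors, take $f=e$. Then $g$ is 1-sub-Gaussian, $g-\bar g$ is independent of $g+\bar g$, and there are no truncation terms.

Finally, $|\hat R(\hat d)-\min_{\mathcal D}R|\le\sup|\hat R-R|$ and $|L(\hat d)-\hat R(\hat d)|\le\sup|L-R|+\sup|\hat R-R|$. Thus (4.3) implies (4.4). □

## 5. Limits to adaptation

This section shows that $H$ cannot be reduced, and that the design condition cannot be dropped. The errors are Gaussian, and $\sigma^2$ may be known.

### 5.1. A design that performs binary search

Fix $0<\delta\le1/100$. Consider the complete binary tree of depth $t\ge1$, with leaves numbered $1,\dots,2^t$ from left to right. Put $g_v=t^{-1/2}$ if the vertex $v$ is the root or a leaf, and $g_v=1$ otherwise.

Define a matrix $Y$ with one row for each vertex, one row for each edge, and one column for each edge. Write $\mathbf 1_v$ and $\mathbf 1_{vw}$ for the coordinate vectors of the rows. The column for the edge from $v$ to its child $w$ is

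$$g_v\mathbf 1_v-g_w\mathbf 1_w+(\delta/t)\mathbf 1_{vw}.$$

There are $2^{t+1}-2$ columns. Since all degrees are at most 3,

$$(\delta/t)^2I\le Y'Y\le7I. \tag{5.1}$$

For an internal vertex $v$, let $m_v$ be the last leaf in the subtree of its left child. Given a leaf $j$, call the left edge below $v$ *open* if $j\le m_v$, and the right edge open if $j>m_v$. Let $\Lambda_j$ assign penalty $\delta^3/t^2$ to open edges and $7/\delta$ to the others. The ratio of these penalties is

$$\rho=C_0t^2,\qquad C_0=7/\delta^4.$$

List the left edges by decreasing $m_v$ and the right edges by increasing $m_v$. For every $j$, the penalties are nondecreasing along each of these two lists.

Let $x$ be the projection of $\mathbf 1_{\rm root}$ onto the range of $Y$, and put

$$A_j=Y(Y'Y+\Lambda_j)^{-1}Y',\qquad u_j=(I-A_j)^2x.$$

The vectors $x$ and $u_j$ lie in the range of $Y$ and have norm at most one.

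**Lemma 3.** *The numbers $\operatorname{tr}A_j^2$, $x'u_j$ and $|u_j|$ do not depend on $j$. Moreover,*

$$\|A_j(I-A_j)\|\le2\delta,\qquad |u_i-u_j|\ge1/3\quad(i\ne j). \tag{5.2}$$

**Proof.** Each internal vertex has exactly one open edge below it. For any $i$ and $j$, some automorphism of the rooted tree therefore carries the open edges for $i$ onto those for $j$. The induced permutation of rows fixes $x$ and conjugates $A_i$ into $A_j$. This proves the first assertion.

Let $\Pi_j$ be the projection onto the span of the open columns. In the formula $I-A_j=(I+Y\Lambda_j^{-1}Y')^{-1}$, deleting the other columns changes the right side by at most $\delta$ in norm, by (5.1). The remaining ridge smoother has penalty $\delta^3/t^2$ and is within $\delta$ of $\Pi_j$, again by (5.1). Thus $\|A_j-\Pi_j\|\le2\delta$. This gives the first bound in (5.2), as well as

$$\|(I-A_j)^2-(I-\Pi_j)\|\le4\delta. \tag{5.3}$$

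The open edges form vertex-disjoint paths. One of them, $v_0,\dots,v_t$, joins the root to leaf $j$. The vector

$$r_j=\frac{t^{1/2}}{3t-1}\sum_{h=0}^tg_{v_h}^{-1}\mathbf 1_{v_h}$$

is orthogonal to every open column. Comparing coordinates shows that

$$\mathbf 1_{\rm root}-r_j=\sum_{h=0}^{t-1}c_h(g_{v_h}\mathbf 1_{v_h}-g_{v_{h+1}}\mathbf 1_{v_{h+1}}),\qquad c_h=t^{1/2}\Big(1-\frac{t+h}{3t-1}\Big).$$

Because $\sum c_h^2\le t^2$, this vector is within $\delta$ of the span of the open columns. Hence $|(I-\Pi_j)\mathbf 1_{\rm root}-r_j|\le\delta$.

The coordinate of $r_j$ at leaf $j$ is at least $1/3$, and its other leaf coordinates vanish. Also, $u_j=(I-A_j)^2\mathbf 1_{\rm root}-(\mathbf 1_{\rm root}-x)$. With (5.3), this gives $|u_i-u_j|\ge\sqrt2/3-10\delta\ge1/3$. □

### 5.2. Minimax lower bounds

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. For every $a>0$ and $\sigma^2>0$, there are $c>0$ and $p_0$, depending only on $a$ and $\sigma^2$, such that whenever $p\ge p_0$, $1\le q\le p$ and $\kappa\ge\kappa_0$, one can find a design with $\kappa(X'X)\le\kappa$, a class $\mathcal M$ with $s=p$ and $q$ chains, and a finite set $\mathcal D\subset\mathcal M$ for which, under Gaussian errors,*

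$$\inf_{\check R}\ \sup_{p^{-1}|\eta|^2\le a}\mathrm E\max_{d\in\mathcal D}|\check R(d)-R(d)|\ge c(H/p)^{1/2}, \tag{5.4}$$

$$\inf_{\check d}\ \sup_{p^{-1}|\eta|^2\le a}\big[\mathrm EL(\check d)-\min_{\mathcal D}R\big]\ge c(H/p)^{1/2}. \tag{5.5}$$

*The infima are over all estimators of the risk function and all data-based selections from $\mathcal D$.*

**Proof.** The absolute constant $\delta$ is fixed in Step 4. Put $\kappa_0=C_0^2$ and $p_1=p\min\{1,\delta^2a/\sigma^2\}$. Choose $p_0$ so that $p_1\ge4$. Below, $c$ denotes positive constants depending only on $a$ and $\sigma^2$.

*Step 1: depth and number of trees.* Let

$$t=\max\Big\{1,\Big\lfloor\min\Big(C_0^{-1/2}\kappa^\gamma,\ \log_2\frac{p_1}{2\nu}\Big)\Big\rfloor\Big\},\qquad \rho=C_0t^2,$$

$$k=\lfloor\log\kappa/\log\rho\rfloor,\qquad m=\min\{\lfloor qk/2\rfloor,\lfloor p_1/2^{t+1}\rfloor\}.$$

Since $\kappa\ge C_0^2$, it follows that $\rho\le\kappa^{2\gamma}$, and so $qk\ge2$. Also $2^{t+1}\le\max\{4,p_1/\nu\}\le p_1$. Thus $m\ge1$, and

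$$m\ge c\nu/(1+\log t),\qquad t\ge c\min\{\kappa^\gamma,\ell\}.$$

The function $t/(1+\log t)$ is increasing and at least one on $[1,\infty)$. If $\nu=p$, this gives $mt\ge cp$. If $\nu=q(1+\log\kappa)$, it gives $mt\ge c\nu\min\{\kappa^\gamma/(1+\log\kappa),\ell/\log\ell\}$. In both cases,

$$mt\ge cH. \tag{5.6}$$

*Step 2: the design.* Take $m$ copies of $Y$ on disjoint rows and columns. Concatenate their $2m$ edge lists into $q$ chains, with at most $k$ lists in each chain. If a list is preceded by $h$ lists in its chain, multiply its columns by $\rho^{h/2}$ and its penalties by $\rho^h$. This leaves each $A_j$ unchanged. It makes the penalties nondecreasing along entire chains, whichever leaf is chosen in each tree.

Add an identity block to bring the number of columns to $p$. Put these columns at the end of the first chain, with $d_i=0$ and zero mean. The spectrum of $X'X$ lies in $[\delta^2/t^2,7\rho^{k-1}]$, so $\kappa(X'X)\le\rho^k\le\kappa$. Let $\mathcal D$ consist of the $2^{tm}$ vectors $d$ obtained by choosing one leaf in each tree. Loss and risk are sums over the trees.

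*Step 3: testing.* Put $\alpha_0=\frac12(ap/m)^{1/2}$ and $\alpha_1=\frac12\sigma t^{1/2}$. Because $m2^{t+1}\le\delta^2ap/\sigma^2$,

$$\sigma2^{t/2}\le\sqrt2\,\delta\alpha_0,\qquad \alpha_1\le\delta\alpha_0. \tag{5.7}$$

Independently in each tree, draw a uniform leaf $J$ and use the mean $\eta_J=\alpha_0x-\alpha_1u_J$. Then $|\eta_J|\le2\alpha_0$, so that $|\eta|^2\le ap$.

Let $R_J(j)=\sigma^2\operatorname{tr}A_j^2+|(I-A_j)\eta_J|^2$ be the unnormalized risk of leaf $j$ in one tree. By Lemma 3, for $j\ne J$,

$$R_J(j)-R_J(J)\ge2\alpha_0\alpha_1u_J'(u_J-u_j)-\alpha_1^2=\alpha_0\alpha_1|u_J-u_j|^2-\alpha_1^2\ge\alpha_0\alpha_1/10.$$

The likelihood ratio $Q_j$ of $N(\eta_j,\sigma^2I)$ to $N(\alpha_0x,\sigma^2I)$ has second moment at most $\exp(t/4)$ under the latter law. Data from other trees carry no information on $J$. Any guess of $J$ is therefore correct with probability at most

$$2^{-t}\,\mathrm E\max_jQ_j\le2^{-t}\Big(\sum_j\mathrm EQ_j^2\Big)^{1/2}\le2^{-t/2}\exp(t/8)<5/6.$$

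Consequently, averaged over the prior, every selection satisfies

$$\mathrm E\big[R(\check d)-\min_{\mathcal D}R\big]\ge\frac{m\alpha_0\alpha_1}{60p}=\frac{\sigma}{240}\Big(\frac{amt}{p}\Big)^{1/2}. \tag{5.8}$$

If $\check d$ minimizes $\check R$, then $R(\check d)-\min_{\mathcal D}R\le2\max_{\mathcal D}|\check R-R|$. With (5.6), this proves (5.4).

*Step 4: from risk to loss.* In one tree, unnormalized loss minus risk equals

$$-2e'A_j(I-A_j)\eta_J+\{|A_je|^2-\sigma^2\operatorname{tr}A_j^2\}.$$

Given $J$, the first term is centered Gaussian with standard deviation at most $8\delta\alpha_0\sigma$. The matrix $A_j$ is a contraction of rank below $2^{t+1}$. By Lemma 1 of Laurent and Massart (2000), the second term therefore exceeds $2\sigma^2\{(2^{t+1}u)^{1/2}+u\}$ in absolute value with probability at most $2\exp(-u)$. Union bounds over the leaves show that the expected maximum absolute difference is at most

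$$C\delta\alpha_0\sigma t^{1/2}+C\sigma^2(2^tt)^{1/2}\le C_2\delta\alpha_0\alpha_1,$$

by (5.7), where $C_2$ does not depend on $\delta$. Fix $\delta\le1/100$ so that $C_2\delta\le1/120$. Then $\mathrm E\max_{\mathcal D}|L-R|$ is at most half the right side of (5.8), and (5.5) follows. □

The construction explains the two values of $\gamma$. A tree needs two lists. Two chains can hold them at the same scale, so $\kappa$ of order $t^2$ suffices. One chain must hold them at successive scales, which requires $\kappa$ of order $t^4$.

### 5.3. Failure over the whole ordered class

Theorem 3 uses a particular subset $\mathcal D$. The next result concerns minimization over all of $\mathcal M$. It embeds in an ordered class the overfitting of unrestricted shrinkage noted by Beran and Dümbgen (1998, Remark A).

**Theorem 4.** *For all $1\le q\le p$ and $\kappa\ge1$, there are a one-way layout with $\kappa(X'X)\le\kappa$ and a class $\mathcal M$ with $q$ chains of coordinate projections for which the following holds. Let the errors be Gaussian, $\eta=0$ and $\hat\sigma^2=\sigma^2$, and let $\hat d$ minimize $\hat R$ over $\mathcal M$. Then $\min_{\mathcal M}R=0$, while, for an absolute $c>0$,*

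$$\mathrm E\sup_{\mathcal M}|\hat R-R|\ge c\sigma^2\nu/p,\qquad \mathrm EL(\hat d)\ge c\sigma^2(\nu/p)^2. \tag{5.9}$$

**Proof.** Take $\sigma=1$, so that $z$ is standard normal. Let $c_1=\mathrm E(3z_1^2/4-1)_+>0$, and fix an integer $g\ge\max\{2,4/c_1\}$. Put $k=1+\lfloor\log\kappa/\log g\rfloor$ and $m=\min\{qk,p\}$, so that $m\ge c\nu$.

Distribute $m$ coordinates among the chains, with at most $k$ in each. Give a coordinate with $h$ predecessors $g^h$ replications. Append the remaining coordinates to the first chain, with one replication each. Then $\kappa(X'X)\le g^{k-1}\le\kappa$.

Set $d_i=0$ on the appended coordinates. On each of the other $m$, the penalty may be chosen freely from $\{g^h,g^{h+1}\}$ without violating the order. The resulting shrinkage factor is $1/2$ or $1/(1+g)$. The contribution to $p\{\hat R(d)-\hat R(0)\}$ is $1-3z_i^2/4$ in the first case and at most $2/g$ in the second. Choosing the smaller in each coordinate shows that

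$$\mathrm E[\hat R(0)-\hat R(\hat d)]\ge c_1m/(2p).$$

Because $\mathrm E\hat R(0)=R(0)=0$ and $R\ge0$, the first bound in (5.9) follows. By (4.1), $p\{\hat R(0)-\hat R(d)\}\le2|z|\,|S(d)z|$ for every $d$. The Cauchy–Schwarz inequality then gives $c_1m/(2p)\le2\{\mathrm EL(\hat d)\}^{1/2}$, which is the second bound. □

**Remarks.** Let $q$ and $\kappa$ vary with $p$, for fixed $a$ and a fixed error distribution. Suppose that $\mathrm E|\hat\sigma^2-\sigma^2|\to0$ uniformly. If $q(1+\log\kappa)=o(p)$, the bounds of Theorem 2 tend to zero. Otherwise Theorem 4 gives counterexamples along a subsequence. This is the equivalence stated in the Introduction.

For one chain, Gaussian errors and known variance, the worst-case rate is $p^{-1/2}$ only when $\kappa$ stays bounded. If $\kappa$ is a fixed positive power of $p$, the exact order is $\log p/(p\log\log p)^{1/2}$.

The results have the following limits. Sharpness is proved only for Gaussian errors. Bound (5.5) concerns selection from a worst-case closed subset, as allowed in (4.4). It does not cover averages of fits, and it does not identify the exact excess risk when $\mathcal D=\mathcal M$. For fixed $s$, Beran (2014) states convergence with no restriction on $\kappa$, whereas Theorem 2 needs $\log\kappa=o(p)$.

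## 6. Application to unbalanced arrays of means

Let $X$ be the incidence matrix of a complete layout with $n_i\ge1$ observations in cell $i$. Then $X'X=\operatorname{diag}(n_i)$ and

$$\kappa(X'X)=\max_in_i\big/\min_in_i\le n. \tag{6.1}$$

In both examples, $p^{-1}|\eta|^2$ is bounded and $\hat\sigma^2$ is $L_1$-consistent.

**Example 1.** In an ordinal one-way layout, let the $P_k$ be the eigenprojections of a difference penalty, arranged by increasing roughness. Beran (2014) used this construction for the Canadian earnings data, where $s=p-4$ and $\kappa(X'X)=12$. He searched along a one-parameter curve in $[0,1]^s$.

Theorem 2 justifies searching over every nonincreasing $d$, provided that the logarithm of the imbalance ratio in (6.1) is $o(p)$. Suppose further that the ratio is bounded, the errors are Gaussian and $n\ge2p$. The least squares variance estimator has $\mathrm E|\hat\sigma^2-\sigma^2|\le\sigma^2(2/p)^{1/2}$. With this estimator the excess risk is $O(p^{-1/2})$, the same bound as in a balanced design.

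**Example 2.** In a $p_1\times p_2$ layout with two ordinal factors and $p_1\le p_2$, use the tensor products of two roughness bases. Require $d_{ij}$ to be nonincreasing in each index, in analogy with the bimonotone shrinkage of Beran and Dümbgen (2010). This is a closed subset of an ordered class with $q=p_1$ chains. By Theorem 2, minimizing estimated risk over it attains the oracle risk asymptotically whenever $1+\log\kappa(X'X)=o(p_2)$.
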